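# CHANCE CONSTRAINTS SHARING A CONTROLLABLE PROBABILITY LEVEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study a program with $k$ individual Gaussian chance constraints whose common probability level is a decision variable, rewarded at rate $\lambda$. The decision set is compact and convex, and the standard deviations lie between known positive bounds. For fixed $k$ and fixed bounds, an algorithm finds an $\varepsilon$-optimal solution from $O((\lambda/\varepsilon)^{(k+1)/(k+3)})$ convex subproblems. In a convex query model, with bounds of any fixed ratio at least 4, its worst-case count is optimal up to a logarithmic factor. The optimal exponent is $1/2$ for $k=1$, exceeds $1/2$ for $k\ge2$, and tends to 1 from below.

## 1. Introduction

In the models of Charnes and Cooper [3] and Kataoka [9], the probability level $\alpha$ is prescribed. Ishii, Nishida and Nanbu [7] made it a decision variable in Kataoka's model. Their main result (Theorem 5 of [7]) is that a parametric algorithm solves the resulting nonconvex problem in finitely many iterations. It concerns one chance constraint with a free right-hand side, and the only bound it gives is the number of bases of a quadratic program. Variable levels have since been studied in [6, 13], and the frontier of cost against risk in [8].

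This paper treats $k$ constraints at one level and counts the convex subproblems needed for accuracy $\varepsilon$. Two general methods are available. A uniform grid in $\alpha$ uses order $\varepsilon^{-1}$ subproblems. Piecewise linear approximation of $k$ nonconvex terms, in the manner of Vavasis [14], uses order $\varepsilon^{-k/2}$; see Rote [12] for one variable and Nikolova [11] for related mean-risk schemes. Closest to our method is that of Derval, Ernst, Louveaux and Miftari [4], for linear programs with a scalar parameter in the matrix. Among other bounds, they use the multipliers at the two ends of an interval, and they refine intervals adaptively. To our knowledge, no exponent below 1 has been proved for any $k\ge2$.

Under assumption (A) of Section 2 we obtain the exponent $(k+1)/(k+3)$, for instance $3/5$ for two constraints. The gain comes from testing each interval against the multipliers of all levels solved so far. We also prove that, for fixed $k$ and a fixed ratio $R\ge4$ of the deviation bounds, no method based on convex queries saves more than a logarithmic factor in the worst case. For the problem of [7] the algorithm has the known square-root order, and it can be made exact with the operations used there. For the general problem we claim $\varepsilon$-optimality only.

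Section 2 states the problem and Section 3 its subproblems. Section 4 gives the algorithm and the main theorem. Section 5 proves near-optimality, and Section 6 estimates the optimal exponent. An example and concluding comments occupy Sections 7 and 8.

## 2. Problem Formulation

The problem is

$$\mathrm P_k:\quad\text{minimize } d'x-\lambda\alpha\quad\text{subject to }\ \mathrm{Prob}\{c_r'x\le \kappa_r\}\ge\alpha\ \ (r=1,\dots,k),\quad x\in S,\quad \tfrac12\le\alpha<1 .$$

Here $S\subset\mathbb R^n$ is convex, $\lambda>0$, and $c_r$ has distribution $N(\bar c_r,V_r)$ with $V_r$ positive semidefinite.

Write $F$ and $f$ for the standard normal distribution function and density, and put $q_\alpha=F^{-1}(\alpha)$. Let $\mu(x)$ and $\sigma(x)$ be the $k$-vectors with components $\bar c_r'x-\kappa_r$ and $\sqrt{x'V_rx}$. Standardizing each $c_r'x$ turns the chance constraints into

$$\mu(x)+q_\alpha\sigma(x)\le0. \tag{2.1}$$

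We work in one of two settings. Each specifies a set $\Sigma$ containing $\sigma(S)$.

**(A)** $S$ is compact, and numbers $\underline s_r>0$ and $R\ge2$ are known such that $\underline s_r\le\sigma_r(x)\le R\underline s_r$ on $S$. Put $\Sigma=\prod_r[\underline s_r,R\underline s_r]$.

**(O)** The original problem of [7]: minimize $z-\lambda\alpha$ subject to $\mathrm{Prob}\{c'x-z\le0\}\ge\alpha$. The variable $z$ is free, $x$ lies in a polyhedron on which $\bar c'x$ has a finite minimum, and the covariance of $c$ is positive definite. This is $\mathrm P_1$ in the variables $(x,z)$. Put $\Sigma=[0,\infty)$. The range $\frac12<\alpha\le1$ used in [7] gives the same infimum.

A pair $(x,\alpha)$ is *$\varepsilon$-optimal* if it is exactly feasible and its value is within $\varepsilon$ of the infimum. We take $0<\varepsilon\le\lambda$ and put

$$K=\lambda/\varepsilon,\qquad \delta=1/(2K).$$

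## 3. Subproblems $\mathrm P^\beta$

Fixing the level at $\beta$ leaves the convex program

$$\mathrm P^\beta:\quad\text{minimize } d'x\quad\text{subject to }\ \mu(x)+q_\beta\sigma(x)\le0,\quad x\in S.$$

To *solve* it means to report infeasibility, or to return a feasible $x_\beta$ and a multiplier $y_\beta\ge0$ with

$$d'x+y_\beta'\bigl(\mu(x)+q_\beta\sigma(x)\bigr)\ge d'x_\beta-\varepsilon/2\qquad\text{for all }x\in S. \tag{3.1}$$

Under (A), every feasible subproblem has such a pair by the minimax theorem, without a constraint qualification. Under (O) we take an optimal solution and $y_\beta=1$. Define the normalized multiplier

$$u_\beta=\frac{y_\beta}{\lambda f(q_\beta)} .$$

**Property (i).** A point feasible at one level is feasible at every lower level.

This holds because $\sigma(x)\ge0$.

**Property (ii).** If $(x,\alpha)$ is feasible and $d'x-\lambda\alpha<d'x_\beta-\lambda\beta-\varepsilon$, then

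$$(\beta-\alpha)\bigl(u_\beta'\sigma(x)-1\bigr)>\delta .$$

*Proof.* By (2.1) and (3.1),

$$(q_\beta-q_\alpha)\,y_\beta'\sigma(x)\ \ge\ d'x_\beta-d'x-\varepsilon/2\ >\ \lambda(\beta-\alpha)+\varepsilon/2 .$$

Since $F$ is concave on $[0,\infty)$, we have $f(q_\beta)(q_\beta-q_\alpha)\le\beta-\alpha$, whichever level is larger. Hence the left side is at most $\lambda(\beta-\alpha)u_\beta'\sigma(x)$. Divide by $\lambda$. □

The next property limits how often a multiplier can lie well beyond all its predecessors. It is proved in Appendix 1.

**Property (iii).** Let $\Sigma$ be as in (A) and $0<\eta\le1$. Suppose $u_1,\dots,u_N\in\mathbb R^k_+$ and $s_1,\dots,s_N\in\Sigma$ satisfy $u_i's_i\ge1+\eta$ for all $i$ and $u_j's_i\le1$ for $j<i$. Then

$$N\le2k\,(1+k\log_2R)\,(4k/\eta)^{(k+1)/2}.$$

## 4. Algorithm for $\mathrm P_k$

The algorithm keeps the set $E$ of levels solved and found feasible, and a list $\mathcal C$ of intervals of equal length, called *cells*. A *witness* for a cell $[a,b]$ is a vector $s\in\Sigma$ with

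$$\begin{aligned}(b-\beta)(1-u_\beta's)&\ge\delta&&\text{for all }\beta\in E,\ \beta\le a,\\ (\beta-a)(u_\beta's-1)&\ge\delta&&\text{for all }\beta\in E,\ \beta\ge b.\end{aligned} \tag{4.1}$$

This is a linear system in $k$ unknowns which does not involve $S$.

**[Algorithm 1]**

**Step 0:** Solve $\mathrm P^{1/2}$. If it is infeasible, report that $\mathrm P_k$ is infeasible and stop. Otherwise set $E\leftarrow\{\frac12\}$ and $\mathcal C\leftarrow\{[\frac12,1]\}$.

**Step 1:** Delete every cell $[a,b]$ which has $a\notin E$ or has no witness. If no cell survives, go to Step 3.

**Step 2:** For each surviving cell, solve the subproblem at its midpoint, add the midpoint to $E$ if it is feasible, and replace the cell by its two halves. Return to Step 1.

**Step 3:** Output the pair $(x_\beta,\beta)$, $\beta\in E$, of least objective value.

**Theorem 1.** Under (A) or (O), Algorithm 1 correctly reports infeasibility or returns an $\varepsilon$-optimal solution. Under (A) it solves at most

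$$1+16k\,(1+k\log_2R)^{2/(k+3)}\,(\lambda/\varepsilon)^{(k+1)/(k+3)}$$

subproblems. Under (O) it solves at most $1+6\sqrt{\lambda/\varepsilon}$.

*Proof.* **(Finiteness)** Number the executions of Step 1 as rounds $l=0,1,\dots$. In round $l$ the cells have length $w=2^{-l-1}$. Put $\eta=\delta/w=2^l/K$. For a surviving cell, (4.1) with $\beta=a$ gives $w\ge\delta$. So cells survive only while $\eta\le1$, that is, while $l\le\log_2K$.

**(Validity)** Step 0 is correct by Property (i). Suppose a feasible $(x,\alpha)$ is better than the output by more than $\varepsilon$. Then Property (ii) applies to every level ever placed in $E$.

Let $[a,b]$ be a cell containing $\alpha$. Level $a$ has been solved, and $a\in E$ by Property (i). We have $0\le\alpha-\beta\le b-\beta$ for $\beta\le a$, and $0\le\beta-\alpha\le\beta-a$ for $\beta\ge b$. Thus $\sigma(x)$ is a witness. A cell containing $\alpha$ therefore survives every round, which is impossible.

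**(Count)** Let $N_l\le2^l$ be the number of survivors of round $l$. The algorithm solves $1+\sum_lN_l$ subproblems. Call a cell *regular* if both its ends are in $E$. By Property (i), only the rightmost survivor can fail to be regular.

Let the regular survivors have right ends $b_1<\dots<b_N$ and witnesses $s_1,\dots,s_N$, and write $u_i=u_{b_i}$. By (4.1),

$$(b_i-b_j)(1-u_j's_i)\ge\delta\quad(j<i),\qquad (b_j-b_i+w)(u_j's_i-1)\ge\delta\quad(j\ge i). \tag{4.2}$$

Under (A), the hypotheses of Property (iii) follow. Put $D=(k+1)/2$ and $\Lambda=1+k\log_2R$. In a round with survivors,

$$N_l\le 1+2k\Lambda(4k/\eta)^D\le4k\Lambda\,(4kK/2^l)^D=X\,(X/2^l)^D,$$

where $X=4k\Lambda^{1/(D+1)}K^{D/(D+1)}$. Use $N_l\le2^l$ when $2^l\le X$, and the last bound otherwise. Since $D\ge1$, each of the two geometric sums is at most $2X$. Hence $\sum_l N_l\le4X$, as claimed.

Under (O), $u_\beta=1/(\lambda\varphi(\beta))$ with $\varphi(\beta)=f(q_\beta)$. The function $\varphi$ is concave, because its derivative is $-q_\beta$, and it tends to 0 as $\beta\to1$. A regular survivor $[a,b]$ therefore satisfies

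$$1+\eta\le\frac{u_b}{u_a}=\frac{\varphi(a)}{\varphi(b)}\le\frac{1-a}{1-b}=1+\frac w{1-b}.$$

So the positive integer $(1-b)/w$ is at most $1/\eta$, and $N_l\le1+1/\eta\le2K/2^l$. The same summation with $D=1$ and $X=\sqrt{2K}$ completes the proof. □

**Remark.** (1) *Exact solution under (O).* In [7], solving a subproblem with $\beta>\frac12$ yields an interval of levels containing $\beta$ on which the solutions are explicit. These intervals form a finite family, and minimization over the closure of one of them is taken as an available operation.

Suppose we perform that minimization for each interval found and include the result in Step 3. Suppose also that we use the explicit solutions inside known intervals, and delete cells covered by their closures. Then Theorem 1 still holds, and at most one subproblem per interval is solved besides $\mathrm P^{1/2}$.

If the witness test is now omitted, the method is finite and exact. Indeed, the union of the known closed intervals eventually stops growing. If it then missed part of $[\frac12,1]$, it would miss an open interval. A later midpoint would fall there and enlarge the union. Thus Theorem 5 of [7] is retained.

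(2) *Work outside the subproblems.* For fixed $k$, system (4.1) is decided in $O(|E|)$ arithmetic operations [10]. Under (A), a much cheaper test still gives an exponent below 1.

Scale the constraints so that $\Sigma=[1,R]^k$. In Step 1 delete the cells with $a\notin E$ or $w<\delta$. For each remaining regular cell, clip the coordinates of $u_b$ to $[\eta/(3kR),2]$. Label the cell by the integer parts of their logarithms to base $1+\eta/3$. Keep only the leftmost regular cell with each label.

A cell deleted for its label has no witness. To see this, let $\beta\le a$ be the right end of the cell kept, and let $s\in\Sigma$ satisfy $u_\beta's\le1$. The coordinates of $u_\beta$ are then at most 1, so those of $u_b$ were not clipped from above. It follows that $u_b's\le(1+\eta/3)^2<1+\eta$.

For fixed $k$ there are $O((\eta^{-1}\log RK)^k)$ labels. Summing as before gives $O((K\log RK)^{k/(k+1)})$ subproblems. Sorting adds $O(\log 2K)$ operations per subproblem, with elementary function evaluations counted as single operations.

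## 5. Near-Optimality of Algorithm 1

For $\gamma>0$, a *$\gamma$-ladder* is a family of triples $(\tau_i,y_i,s_i)\in[0,1]\times\mathbb R^k_+\times[1,2]^k$ with

$$(\tau_j-\tau_i)(y_j's_i-1)\ge\gamma\qquad(i\ne j). \tag{5.1}$$

The $\tau_i$ are at least $\gamma$ apart, so there is a largest possible size $L_k(\gamma)$.

**Property (iv).** $L_k(\gamma/2)\le2L_k(\gamma)$ and $L_k(\gamma)\le L_{k+1}(\gamma)$.

*Proof.* For the first inequality, keep the half of $[0,1]$ holding more of the $\tau_i$ and stretch it to $[0,1]$. For the second, append 0 to each $y_i$ and 1 to each $s_i$. □

For the lower bound, an algorithm knows all data except $S$ and learns about $S$ through *convex queries*. The answer to such a query may assert that certain points lie in $S$ and that one convex set is disjoint from $S$. The algorithm must work whichever correct answers it receives.

This model includes separation and arbitrary convex minimization over $S$. It also includes solving $\mathrm P^\beta$, since the points violating the inequality in (3.1) form a convex set.

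**Theorem 2.**

(a) Under (A), Algorithm 1 solves at most
$$1+(1+\log_2K)\bigl(1+2\lceil\log_2R\rceil^kL_k(1/K)\bigr)$$
subproblems.

(b) Consider the instances of (A) with $R=4$ and $S$ a polytope in $\mathbb R^{2k+1}$. Suppose that on each of them a possibly randomized algorithm makes at most $T$ convex queries and, if the instance is feasible, returns an $\varepsilon$-optimal solution with probability at least $\frac12$. Then
$$T\ge\frac{L_k(1/K)/32-1}{2k+2}.$$

*Proof.* **(a)** Cover $\Sigma$ by $\lceil\log_2R\rceil^k$ boxes, in each of which every coordinate varies by a factor of at most 2. Take the regular survivors of one round whose witnesses lie in one box. Rescale the coordinates of the $s_i$ into $[1,2]$, and those of the $u_i$ inversely.

For $j>i$ we have $b_j-b_i+w\le2(b_j-b_i)$. So by (4.2) the triples $(2b_i-1,u_i,s_i)$ form a $\delta$-ladder. Its size is at most $L_k(\delta)\le2L_k(1/K)$. At most $1+\log_2K$ rounds have survivors, which proves (a).

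**(b)** Take a $(16/K)$-ladder of size $N\ge L_k(1/K)/16$. Use variables $x=(t,z,\sigma)\in\mathbb R\times\mathbb R^k\times\mathbb R^k$ and the cost $d'x=t$. The chance constraints are $\mathrm{Prob}\{\xi_r\sigma_r-z_r\le0\}\ge\alpha$ with $\xi_r$ standard normal. On the polytope

$$Q=\{\,|t|\le\bar t,\ \ \tfrac15\le\sigma_r\le\tfrac45,\ \ 0\le z_r\le\sigma_r\ \ (r=1,\dots,k)\}$$

they read $q_\alpha\sigma\le z$, and so they force $q_\alpha\le1$.

For each multiple $p$ of $1/K$ in $[0,1]$, let $j(p)$ be an index with $\tau_{j(p)}$ nearest to $p$. Introduce the cut

$$t+\lambda\,y_{j(p)}'(p\sigma-z)\ge\lambda F(p). \tag{5.2}$$

Choose $\bar t\ge\lambda$ so large that all cuts hold on $Q$ when $t=\bar t$. Let $S_0$ be $Q$ with all the cuts. For $1\le i\le N$, let $S_i\supseteq S_0$ be obtained by omitting the cuts with $j(p)=i$.

*The optimal value on $S_i$ is at most $-1.5\varepsilon$.* Take

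$$q_\alpha=\tau_i,\qquad\sigma=f(\tau_i)s_i,\qquad z=\tau_i\sigma,\qquad t=\lambda F(\tau_i)-1.5\varepsilon .$$

This point lies in $Q$, since $0.24<f<0.4$ on $[0,1]$. If $j=j(p)\ne i$, then $p-\tau_i$ has the sign of $\tau_j-\tau_i$ and at least half its size. By concavity of $F$ and (5.1), the slack in (5.2) is at least

$$\lambda f(\tau_i)(p-\tau_i)(y_j's_i-1)-1.5\varepsilon\ \ge\ 0.24\cdot8\varepsilon-1.5\varepsilon>0 .$$

*No pair is $\varepsilon$-optimal for two of $S_1,\dots,S_N$.* Let $(x,\alpha)$ be $\varepsilon$-optimal for $S_i$, so that its value is at most $-0.5\varepsilon$. Let $p$ be the largest grid point with $p\le q_\alpha$. Then $p\sigma-z\le0$. If the cut at $p$ were present, it would give $t\ge\lambda F(p)\ge\lambda\alpha-0.4\varepsilon$, a contradiction. Hence $i=j(p)$ is determined by $\alpha$.

*One query excludes few indices.* Fix a correct answer to every query for $S_0$, and give the same answer for $S_i$ whenever it is correct there. Points of $S_0$ lie in every $S_i$. If a convex set $C$ misses $S_0$, then by Helly's theorem at most $2k+2$ cuts already have no common point in $C\cap Q$. So each answer is correct for all but at most $2k+2$ of the $S_i$.

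Now fix the random choices and run the algorithm on $S_0$. For all but at most $(2k+2)T$ indices $i$, the run on $S_i$ is identical. Its output is $\varepsilon$-optimal for at most one of those. Averaging over the random choices gives $(2k+2)T+1\ge N/2$. □

## 6. The Optimal Exponent

By Theorem 2, for fixed $k$ and $R\ge4$, the worst-case growth exponent in $K$ is

$$e_k=\limsup_{K\to\infty}\frac{\log L_k(1/K)}{\log K},$$

both for Algorithm 1 and for the best convex query algorithm.

**Theorem 3.** We have $e_1=\frac12$, and

$$\frac12<e_k\le\frac{k+1}{k+3}\qquad(k\ge2).$$

Moreover $e_k\ge p/(p+8)$ whenever $p$ is a positive integer and $k\ge50p^3+1$. Thus $1-e_k$ lies between $2/(k+3)$ and $O(k^{-1/3})$.

*Proof.* The upper bounds follow by applying Theorem 2(b) to Algorithm 1 and using Theorem 1.

For $k=1$, take $\tau_i=i/N$, $s_i=2-\tau_i$ and $y_i=1/s_i$ for $1\le i\le N$. The left side of (5.1) is $(\tau_j-\tau_i)^2/s_j\ge1/(2N^2)$, so $e_1\ge\frac12$.

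Appendix 2 shows that $e_2>\frac12$ and $e_{50p^3+1}\ge p/(p+8)$. Finally, $e_k$ is nondecreasing in $k$ by Property (iv). □

## 7. Example

Let $k=2$, $\Sigma=[1,4]^2$ and $K=32$. Suppose the subproblems have returned

$$u_{1/2}=(0.6,\,0)',\qquad u_{5/8}=(0,\,0.6)',\qquad u_{3/4}=(0.3,\,0.3)'.$$

For the cell $[\frac58,\frac34]$, system (4.1) contains

$$0.6s_1\le\tfrac{15}{16},\qquad0.6s_2\le\tfrac78,\qquad0.3(s_1+s_2)\ge\tfrac98 .$$

The last two inequalities come from the ends of the cell, and $s=(3,1)'$ satisfies both. But the average of the first two gives $0.3(s_1+s_2)\le\frac{29}{32}$. So the multiplier at the distant level $\frac12$ deletes the cell.

For a comparison of guarantees, take $k=2$, $R=2$ and $K=10^{10}$. Theorem 1 allows fewer than $5\times10^7$ subproblems, while a grid of mesh $\varepsilon/\lambda$ has $5\times10^9$ levels.

## 8. Conclusion

Under (A), with $k$ and $R$ fixed, a common probability level can be optimized with a number of subproblems sublinear in $\lambda/\varepsilon$. The bound does not depend on the dimension of $x$, the description of $S$ or the size of the multipliers. Once the constraints have the form (2.1), its proof uses only that $F$ is concave with positive derivative on $[0,\infty)$. It therefore applies to multivariate Student distributions as well.

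We have not determined $e_k$ for $k\ge2$. Theorem 2 reduces that question to the size of ladders, and any better upper bound on $L_k$ applies at once to Algorithm 1. Our lower bounds concern convex queries and do not cover methods that inspect an explicit description of $S$.

## Appendix 1. Proof of Property (iii)

We use a packing of spherical caps, a device familiar from the approximation of convex bodies (compare [5]).

Scale coordinates so that $\Sigma=[1,R]^k$, and put

$$m_r(i)=\max\{1/R,\ u_{1r},\dots,u_{i-1,r}\}.$$

The hypotheses give $m_r(i)s_{ir}\le1$, so $1/R\le m_r(i)\le1$. The $k$ integers $\lfloor\log_2(Rm_r(i))\rfloor$ are nondecreasing in $i$. Hence the indices split into at most $1+k\log_2R$ consecutive runs on which all of them are constant.

Fix a run and drop its last index. There are numbers $\rho_r>0$ with $\rho_r\le m_r(i)\le m_r(i+1)<2\rho_r$ for every remaining $i$. Replace $u_{ir}$ by $u_{ir}/\rho_r$ and $s_{ir}$ by $\rho_rs_{ir}$. Inner products are unchanged, and now $u_i\in[0,2]^k$ and $s_i\in(0,1]^k$.

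Let $B_i$ be the Euclidean ball of radius $\sqrt k$ about $u_i$, and let

$$C_i=\{z\in B_i:\ z's_i>1+\sqrt k\,\|s_i\|\}.$$

For $j<i$, the inequality $u_j's_i\le1$ shows that $C_i$ misses $B_j$. So the $C_i$ are disjoint. Since $u_i's_i\ge1+\eta$ and $\|s_i\|\le\sqrt k$, the set $C_i$ contains a cap of $B_i$ whose height is $h=\eta/k$ times the radius.

Let $\omega_k$ be the volume of the unit ball of $\mathbb R^k$, so that $\omega_k\le2\omega_{k-1}$. A cap of height $h\le1$ in the unit ball contains a cone of height $h$ and base radius $\sqrt h$. Its share of the ball's volume is therefore at least

$$\frac{\omega_{k-1}h^{(k+1)/2}}{k\,\omega_k}\ge\frac{h^{(k+1)/2}}{2k}.$$

All the $B_i$ lie in the ball of radius $2\sqrt k$ about $(1,\dots,1)'$. So there are at most $2k\,2^kh^{-(k+1)/2}=k(4k/\eta)^{(k+1)/2}$ remaining indices. With the dropped index restored, the run has at most twice this many. Multiplying by the number of runs gives the claim. □

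## Appendix 2. Construction of Long Ladders

We repeat a finite pattern at geometrically decreasing scales. Let $B\ge2$ be an integer and $0<\theta<1$. For $a,b\in\{0,\dots,B-1\}$ let

$$H(a,b)=g_a'h_b+A_a+C_b,\qquad H(a,a)=0,$$

where $g_a,h_b\in\mathbb R^m$ and $A_a,C_b\in\mathbb R$. Put

$$\Delta(a,b)=\frac\theta{1-\theta}\Bigl(\max_c|(g_a-g_b)'h_c|+\max_c|g_c'(h_b-h_a)|\Bigr),\qquad U=\max_{a,b}\bigl(|H(a,b)|+\Delta(a,b)\bigr).$$

**Property (v).** Suppose that

$$\operatorname{sgn}(b-a)\,H(a,b)-\Delta(a,b)>\frac{U\theta^2}{1-\theta^2}\qquad(a\ne b). \tag{A-1}$$

Then $e_{m+1}\ge\log B/\log(B/\theta^2)$.

*Proof.* For $0\le i<B^\nu$, let $i_0,\dots,i_{\nu-1}$ be its base $B$ digits, the most significant first. Define

$$M_{ij}=\sum_{l=0}^{\nu-1}\Bigl\{\theta^{2l}H(i_l,j_l)+\sum_{t=l+1}^{\nu-1}\theta^{l+t}\bigl[(g_{i_l}-g_{j_l})'h_{j_t}+g_{i_t}'(h_{j_l}-h_{i_l})\bigr]\Bigr\}.$$

The $l$-th term differs from $\theta^{2l}H(i_l,j_l)$ by at most $\theta^{2l}\Delta(i_l,j_l)$, and it vanishes if $i_l=j_l$. By (A-1), the term of the first differing digit outweighs the sum of all later ones. Thus, for some $c_0>0$ independent of $\nu$,

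$$\operatorname{sgn}(j-i)\,M_{ij}\ge c_0\theta^{2\nu}\qquad(i\ne j).$$

Collecting the terms that involve both $i$ and $j$ gives

$$M_{ij}=G_i'X_j+\hat A_i+\hat C_j,\qquad G_i=\sum_l\theta^lg_{i_l},\qquad X_j=\sum_l\theta^lh_{j_l}.$$

Here $G_i$, $X_j$, $\hat A_i$ and $\hat C_j$ are bounded independently of $\nu$. Let $k=m+1$, write $\mathbf 1$ for a vector of ones, and set

$$Y_j=(\mathbf 1+\rho X_j,\ 1),\qquad s_i=\tfrac32\mathbf 1+\rho\,(G_i,\ \rho\hat A_i-\mathbf 1'G_i),\qquad Z_j=\tfrac32\mathbf 1'Y_j-\rho^2\hat C_j .$$

Then $Y_j's_i=Z_j+\rho^2M_{ij}$. For a small $\rho>0$ independent of $\nu$, we have $Y_j\ge0$, $s_i\in[1,2]^k$ and $k\le Z_j\le2k$.

The triples $(i/B^\nu,\ Y_i/Z_i,\ s_i)$ therefore form a ladder of size $B^\nu$ with $\gamma=c_0\rho^2(\theta^2/B)^\nu/(2k)$. Let $\nu\to\infty$. □

**A pattern for $k=2$.** This pattern is a helix. The idea of iterating helices is taken from the construction of vertical curves in the Heisenberg group [2]; no result of that paper is used.

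With $u=a/B$ and $v=b/B$, take $m=1$, $g_a=\cos10u$, $h_b=\frac1{20}\sin10v$, and

$$H(a,b)=v-u+\tfrac1{20}\cos10u\,\sin10v-\tfrac1{80}(\sin20u+\sin20v).$$

In terms of $z=10(v-u)$,

$$H(a,b)=\tfrac1{10}z+\tfrac1{40}\bigl[\sin z+(1-\cos z)\sin10(u+v)\bigr].$$

Hence $H(a,a)=0$ and $|H|\le1.075$. The bracket is at most $2|z|$ in absolute value, so $H/(v-u)\ge\frac12$. Also $H/(v-u)\to\frac54$ uniformly as $z\to0$. Finally, $\Delta(a,b)\le|v-u|\,\theta/(1-\theta)$.

Choose $\theta^2=1.1/B$, multiply (A-1) by $B$, and let $B\to\infty$. The right side is at most $1.1825+o(1)$. The left side is at least $\frac32-o(1)$ when $|b-a|\ge3$, and at least $\frac54-o(1)$ when $|b-a|\in\{1,2\}$. So (A-1) holds for a large fixed $B$, and

$$e_2\ge\frac{\log B}{\log(B^2/1.1)}>\frac12 .$$

**A pattern for large $k$.** Let $B=2^p$. The matrix $(\operatorname{sgn}(b-a))$ is known to have entrywise approximations of rank $O(p^3)$ (see [1]). We include a sampling proof to fix the constant.

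Write $a_1,\dots,a_p$ for the bits of $a$, the most significant first. Choose $l$ uniformly from $\{1,\dots,p\}$ and give each binary string an independent uniform sign $\chi$. The random matrix

$$W(a,b)=p\,\chi(a_1\cdots a_{l-1})\,\chi(b_1\cdots b_{l-1})\,(b_l-a_l)$$

is antisymmetric, has rank at most 2, and has entries in $[-p,p]$. Its mean is $\operatorname{sgn}(b-a)$.

Average $25p^3$ independent copies. By Hoeffding's inequality, a given entry of the average deviates from its mean by more than $\frac13$ with probability at most $2e^{-25p/18}$. There are fewer than $4^p/2$ unordered pairs, and $25/18>\ln4$. So some outcome has no such deviation.

Let $H$ be $\frac34$ times that outcome. Then $H(a,b)=g_a'h_b$ with $m=50p^3$. Moreover $H(a,a)=0$, $|H|\le1$, and $\operatorname{sgn}(b-a)H(a,b)\ge\frac12$ for $a\ne b$.

With $\theta=\frac1{16}$ we have $\Delta\le\frac4{15}$ and $U\le\frac{19}{15}$. Condition (A-1) holds because $\frac7{30}>\frac{19}{15\cdot255}$. Property (v) now gives $e_{50p^3+1}\ge p/(p+8)$. □
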